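# A Generic Pursuit Framework for Document Exchange with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In document exchange, Alice sends a short message from which Bob, who holds a corrupted copy of her $n$-bit string, recovers the original. Often Bob alone knows a family of $2^H$ possible error patterns. About $H$ bits then suffice, but the known general decoders take exponential time. Cheng and Li (SODA 2021) studied the case in which Bob knows disjoint sets of positions and an error bound for each. Their efficient protocol is within a factor $O((\log\log n)^2)$ of optimal. They asked for an efficient optimal protocol, and for an efficient deterministic protocol with two messages.

We answer both questions, up to constant factors, by adapting the two-block matching pursuit of Chen, Zhou, Alim and Zhao to parity checks. We obtain 1) a one-message protocol with $O(H)$ bits and nearly-linear time, and 2) a deterministic polynomial-time protocol in which Bob sends $O(\log n)$ bits and Alice replies with $O(H)$ bits. Both extend, in polynomial time, to every matroid of error patterns. For any subset-closed family with a constant-factor head projection, the same algorithm uses $O(H\log\log(n/H))$ bits. This last bound is optimal for decoders that access the family only through projections, even exact ones.

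## 1 Introduction

The holder of a damaged file usually knows something about the damage. A storage device knows which of its regions are worn. A receiver knows which symbols arrived with low reliability. A network monitor knows that failures spread along links. The holder of the clean copy may know none of this. Such asymmetry also arises inside protocols for edit distance, where early decoding stages tell the receiver where the remaining errors can lie [3, 7].

If the receiver's knowledge leaves $2^H$ error patterns, then $H-O(1)$ bits are necessary, and a random linear hash of length $H+O(1)$ suffices. Orlitsky [16] showed that two deterministic messages of total length $O(H+\log n)$ also suffice. Both methods search through all the patterns.

Efficient methods fall into two categories. **Codes for a shared error model** assume that both parties know the structure. Examples are algebraic codes for $k$ arbitrary errors and codes for clusters in arrays [8]. **Protocols for asymmetric information** let Bob alone know where errors may occur. Belazzougui and Zhang [3] treated a single set of suspect positions. Cheng and Li [7] introduced the *partition model*, with $m$ disjoint sets and an error bound for each, and gave the best efficient protocol that we know of.

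**Table 1: Comparison of related work.** Here $k$ is the largest possible number of errors.

| Method | Error models | Bits | Efficient |
|---|---|---|---|
| Hashing; Orlitsky [16] | all | $O(H+\log n)$ | no |
| Algebraic codes (see [6]) | all, structure ignored | $O(k\log(2n/k))$ | yes |
| Cheng and Li [7] | partition | $O(H\min\{m,\log\log n\}^2)$ | yes |
| This paper, one message | matroids, including partition | $O(H)$ | yes |
| This paper, two deterministic messages | matroids, including partition | $O(H+\log n)$ | yes |
| This paper, one message | any with a head projection | $O(H\log\log(n/H))$ | yes |

The earlier methods leave two gaps. 1) **Optimality and efficiency have not been combined.** Cheng and Li ask whether an efficient protocol can reach the optimal communication in the partition model. They show that a single deterministic message cannot exploit Bob's sets, and they also ask whether Orlitsky's two-message bound can be met efficiently. 2) **Each decoder serves one error model.** Over the reals, model-based compressive sensing turns projection algorithms for a model into a recovery algorithm [2, 13]. We know of no such reduction for bits. Ignoring the structure can cost a factor $\log(n/H)$.

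Our starting point is `SG-Pursuit`, the subspace cluster detection algorithm of Chen, Zhou, Alim and Zhao [5]. It splits the unknown into a structured block and a sparse block. From one gradient, it selects the first by a head projection and the second coordinate by coordinate. It then measures progress by their joint error. In the regression example of [5], the sparse block absorbs whatever the structured block does not explain.

Our algorithm, `Parity-Pursuit`, replaces the gradient with a vote among violated parity checks. It also lets the boundary between the blocks move. An error that is expensive to locate is treated as a sparse outlier until few other errors remain, so its location is paid for only once. Our contributions are the following.

- **A generic decoding algorithm.** `Parity-Pursuit` halves the number of wrong positions in each iteration. It uses the error model only through head projections (Theorems 2.3 and 2.4).
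- **Answers to the two questions of Cheng and Li.** We obtain optimal-order communication with one randomized message, and with two deterministic messages, for every matroid (Theorem 3.1).
- **A tight bound for general models.** Every model with a constant-factor head projection has efficiently decodable linear codes of redundancy $O(H\log\log(n/H))$ (Theorem 3.2). No generic one-message protocol does better (Theorem 4.1).

Section 2 presents and analyzes the algorithm. Section 3 specializes it, Section 4 gives the lower bound, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Method `Parity-Pursuit`

We first state the problem and the projections that we need. We then give the algorithm and bound its progress, communication and running time.

### 2.1 Problem Formulation

Logarithms have base 2, $n\ge4$, and $\tilde O$ hides powers of $\log n$. We identify a binary vector with its support, so $\oplus$ also denotes symmetric difference.

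An **error model** is a family $\mathbb M$ of at least two subsets of $[n]$ that is closed under taking subsets. Every member therefore has at most $\log|\mathbb M|$ elements. Alice holds $x\in\{0,1\}^n$. Bob holds $y\in\{0,1\}^n$ and knows a model $\mathbb M$ with
$$D:=x\oplus y\in\mathbb M.$$
Bob must output $x$. Inputs are fixed before any randomness is drawn.

For fixed $y$ there are $|\mathbb M|$ possible answers. Hence a one-message protocol with success probability $1/2$ needs at least $\log|\mathbb M|-2$ bits. The same bound applies to Alice's reply if Bob speaks first.

In the **partition model** [7], Bob knows disjoint sets $S_1,\dots,S_m$ of sizes $s_1,\dots,s_m$, and
$$\mathbb M=\Big\{D\subseteq\bigcup_i S_i:\ |D\cap S_i|\le k_i\text{ for all }i\Big\}.$$
Alice knows the numbers $0\le k_i\le s_i$ but not the sets. These patterns are the independent sets of a matroid.

We use two standard sketches for unstructured errors.

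**Fact 2.1 (Hamming sketches).** *For $1\le\tau\le N$, there are deterministic $\mathbb F_2$-linear maps on $\{0,1\}^N$, from whose value every vector of weight at most $\tau$ can be recovered, with the following parameters.*

*(a) At most $\tau\lceil\log(N+1)\rceil$ output bits and time $\tilde O(N)$ (BCH codes with fast decoding [15]).*

*(b) $O(\tau\log(2N/\tau))$ output bits and time $\mathrm{poly}(N)$ (algebraic geometry codes in characteristic 2; see [6]).*

For $\tau=0$ the sketch is empty.

**Remark 1.** Once the hash functions are fixed, Alice's sketch will be a linear function $Ax$. Bob uses only $Ax\oplus Ay=AD$. Thus the kernel of $A$ is a code that corrects $D$, and its redundancy is at most the length of the sketch.

### 2.2 Head Projections on $\mathbb M$

Let $0<c\le1$. A **$c$-head projection** for $\mathbb M$, with range an error model $\mathbb M^+\supseteq\mathbb M$, maps each $P\subseteq[n]$ to a set $\mathrm{Head}(P)\in\mathbb M^+$ such that
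$$\mathrm{Head}(P)\subseteq P,\qquad |\mathrm{Head}(P)|\ge c\max_{S\in\mathbb M}|S\cap P|.$$
This is the head approximation of Hegde, Indyk and Schmidt [13], applied to indicator vectors. In the notation of [5], $c=c_H^2$.

We allow a different projection in each iteration, and each may ignore a few errors. Let $k\le2n$ be a power of two that bounds the size of every member of $\mathbb M$. Fix a number of iterations $1\le J\le1+\log k$, and put $t_j=k/2^j$.

**Definition 2.2 (Graded projections).** Maps $\mathrm{Head}_0,\dots,\mathrm{Head}_{J-1}$ are *graded for $\mathbb M$, with factor $c$ and costs $h_0,\dots,h_{J-1}$*, if the following hold for each $j$.

1. For every $P$, the set $\mathrm{Head}_j(P)$ is contained in $P$ and belongs to a fixed subset-closed family $\mathcal F_j$ with $|\mathcal F_j|\le2^{h_j}$.
2. Every $D\in\mathbb M$ has a subset $O_j$ with $|O_j|\le t_j/16$ such that, for every $P$,
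$$|\mathrm{Head}_j(P)|\ge c\min\{t_j,\ |P\cap(D\setminus O_j)|\}.$$

We call the elements of $O_j$ the *outliers* of iteration $j$. The decoder does not need to know them.

### 2.3 Algorithm Details

Let $\lambda\ge1$ be a confidence parameter. Put
$$q=\lceil5/c\rceil,\qquad d_j=2(j+7)+\left\lceil\frac{64q(h_j+\lambda+2)}{t_j}\right\rceil. \tag{1}$$
Iteration $j$ has $d_j$ tables with $512t_j$ cells each. Shared randomness assigns every position to one uniformly random cell in every table, and all these choices are independent. The vector $A_jz$ records, for each cell, the parity of the bits of $z$ assigned to it.

Let $A_J$ be a Hamming sketch for $\tau=\lfloor k/2^J\rfloor$ errors. Alice sends $A_0x,\dots,A_Jx$, and Bob runs Algorithm 1.

**Algorithm 1: `Parity-Pursuit`**

1. $Y\leftarrow\emptyset$
2. **for** $j=0,\dots,J-1$ **do**
3. &emsp; $z\leftarrow A_jx\oplus A_j(y\oplus Y)$
4. &emsp; $P\leftarrow\{i:\text{ more than half of the }d_j\text{ cells of }i\text{ are odd in }z\}$
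5. &emsp; $\Gamma\leftarrow\emptyset$
6. &emsp; **repeat $q$ times:** $\Gamma\leftarrow\Gamma\cup\mathrm{Head}_j(P\setminus(Y\cup\Gamma))$
7. &emsp; $\Gamma'\leftarrow Y\cap P$
8. &emsp; $Y\leftarrow Y\oplus(\Gamma\cup\Gamma')$
9. Recover $D\oplus Y$ from $A_Jx\oplus A_j(y\oplus Y)$, and **return** $y\oplus D$

The set $Y$ is the current estimate of $D$. **Lines 3 and 4** compute the set $P$, which plays the role of the gradient. It contains most of the residual $D\oplus Y$. It may contain far more correct positions as well, but these are scattered at random.

**Line 6** handles the structured block, which consists of errors not yet found. A large subset of $P$ that fits the model cannot consist of randomly scattered positions. Repeating a head projection to capture more mass is the boosting idea of [13].

**Line 7** handles positions that were added by mistake. They need not fit the model, but they lie in the small known set $Y$, so a coordinatewise test finds them. **Line 8** updates both blocks together. **Line 9** removes the last few errors algebraically.

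### 2.4 Theoretical Analysis

Throughout this subsection the projections satisfy Definition 2.2.

**Theorem 2.3.** *Fix $D\in\mathbb M$ and $Y$ with $|D\oplus Y|\le t_j$. With probability at least $1-2^{-\lambda}$ over its tables, iteration $j$ produces a set $Y'$ with $|D\oplus Y'|\le t_j/2$.*

*Proof.* See Appendix A. ∎

**Theorem 2.4.** *For each $D\in\mathbb M$, `Parity-Pursuit` returns $x$ with probability at least $1-J2^{-\lambda}$. Apart from $A_Jx$, the message has*
$$O\Big(k+\frac1c\sum_{j<J}(h_j+\lambda)\Big) \tag{2}$$
*bits. Apart from the Hamming sketch and $qJ$ projection calls, both parties run in time $\tilde O(n\sum_jd_j)$.*

*Proof.* Initially $|D\oplus Y|\le k=t_0$. The estimate entering iteration $j$ is independent of that iteration's tables. By Theorem 2.3 and a union bound, all iterations succeed with probability at least $1-J2^{-\lambda}$. At most $\tau$ errors then remain, so Line 9 succeeds.

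Iteration $j$ uses $512t_jd_j=O((j+1)t_j+(h_j+\lambda)/c)$ bits, and $\sum_j(j+1)t_j\le4k$. This gives (2). Each table is built and read in time $\tilde O(n)$. ∎

The bound (2) depends on the model through the sum of the costs $h_j$. Using one projection in every iteration pays for the whole model $J$ times. Section 3.1 uses outliers to make the sum $O(\log|\mathbb M|)$.

**Remark 2 (Connections to existing methods).** Lines 6–8 follow the concurrent two-block update of [5]. The vote in Line 4 comes from expander codes [19] and CountSketch [4]. Reducing sparsity geometrically with fresh hash functions is standard in sparse recovery [11]. Cheng and Li [7] also decode in stages, leaving some of Bob's sets for later. The new ingredients are the graded projections, the matroid bound on their total cost, and the lower bound of Section 4.

## 3 Example Applications

### 3.1 The Partition Model and Matroids

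Let $\mathbb M$ be the independent sets of a matroid on $[n]$ with rank function $r$. Bob can test independence in polynomial time. For each integer $a\ge0$, let $F_a$ be the largest set that maximizes
$$|F|-2^a\,r(F),$$
and put $\rho_a=r(F_a)$. These sets come from the principal partition of the matroid [9].

We call $(\rho_a)_{a\ge0}$ the **profile** of $\mathbb M$. It has $O(\log n)$ nonzero terms and does not change when positions are relabeled. In the partition model, $F_a$ consists of the positions outside all the $S_i$ together with the sets $S_i$ that have $s_i\ge2^ak_i$. Hence
$$\rho_a=\sum_{i:\ s_i\ge2^ak_i}k_i,$$
which Alice can compute.

**Theorem 3.1.** *Let $\mathbb M$ be a matroid, and let $H=\log|\mathbb M|$. The following polynomial-time protocols exist.*

*(a) If Alice knows the profile and the parties share randomness, one message of $O(H)$ bits suffices. The failure probability is at most $\frac14\cdot2^{-\Omega(H/\log\log n)}$. In the partition model, both parties run in time $\tilde O(n)$.*

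*(b) If Alice knows nothing about $\mathbb M$, there is a deterministic protocol in which Bob sends $O(\log n)$ bits and Alice replies with $O(H)$ bits. It succeeds for every $D\in\mathbb M$.*

*(c) If Alice knows the profile and has only private randomness, one message of $O(H+\log n)$ bits suffices. With probability at least $0.99$, her random choice works for all $D\in\mathbb M$ at once.*

*Proof.* See Appendix B. ∎

Parts (a) and (b) answer the two questions of Cheng and Li, with no condition on the ratios $s_i/k_i$. The theorem also covers nested sets with an error bound on each, which form a laminar matroid. It covers overlapping sets $S_i$ that each contribute at most $k_i$ errors, which form a transversal matroid.

### 3.2 Arbitrary Models with a Head Projection

**Theorem 3.2.** *Let $1\le H\le n/4$. There is an efficiently samplable random binary matrix $A$, depending only on $n$, $H$ and $c$, with*
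$$O\big(c^{-1}H\log\log(n/H)\big)$$
*rows and the following property. Suppose $\mathbb M$ has a $c$-head projection whose range satisfies $\log|\mathbb M^+|\le H$. Then, with probability at least $1-2^{-H}$, `Parity-Pursuit` recovers every $D\in\mathbb M$ from $AD$. It uses $O(c^{-1}\log\log(n/H))$ projection calls and $\mathrm{poly}(n/c)$ further time.*

*With $\log\log n$ in place of $\log\log(n/H)$, the further time is $\tilde O(n/c)$.*

*Proof.* Let $k\in[H,2H)$ be a power of two. Using the given projection in every iteration satisfies Definition 2.2 with $h_j=H$ and $O_j=\emptyset$. Put
$$L=\log(n/H)\ge2,\qquad J=1+\min\{\log k,\lceil\log L\rceil\},\qquad\lambda=2H+\log J.$$
Then $\tau\le H/L$, so Fact 2.1(b) costs $O((H/L)(L+\log L+1))=O(H)$ bits. Expression (2) is $O(JH/c)$. Each $D$ fails with probability at most $2^{-2H}$, and there are at most $2^H$ of them.

For the last claim, take $J=\min\{1+\log k,\lceil\log\log n\rceil\}$. Then $\tau\le k/\log n$, so Fact 2.1(a) costs $O(H)$ bits. Also $t_j\ge k/\log n$ for $j<J$, so $d_j=O(c^{-1}\log n)$. ∎

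We give two instances.

**Clusters in an arbitrary network.** Let the positions be the nodes of a connected graph of maximum degree $\Delta$. The errors lie within at most $g$ connected subgraphs of total size at most $b$, where $g\le b$.

The algorithm of [14], run with unit edge weights, returns in nearly-linear time a set with at most $2b+g$ nodes and at most $g$ components. This set captures at least $1/14$ of the optimal weight. It is described by a root for each component and walks of total length $O(b)$. So Theorem 3.2 applies with $c=1/14$ and
$$H=O\big(b\log(\Delta+1)+g\log(2n/g)\big).$$
For one cluster in any bounded-degree graph, the redundancy is $O((b+\log n)\log\log n)$. Ignoring the structure costs $\Theta(b\log(2n/b))$.

**Combinatorial metrics.** Gabidulin [10] measures an error by the least number of given sets $G_1,\dots,G_m$ that cover it. The sets may overlap arbitrarily. For errors covered by at most $g$ sets, the greedy coverage algorithm is a $(1-1/e)$-head projection with $\mathbb M^+=\mathbb M$ [17]. Given a bound $H=O(\log|\mathbb M|)$, every explicitly listed combinatorial metric therefore has efficiently decodable codes whose redundancy is within $O(\log\log n)$ of optimal.

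## 4 Optimality of the Generic Bound

Over the reals, an exact projection permits recovery from $O(H)$ linear measurements [2]. We show that the extra factor in Theorem 3.2 is unavoidable for bits.

An **exact projection** for $\mathbb M$ takes nonnegative weights on $[n]$ and returns a member of $\mathbb M$ of maximum weight. We call a one-message protocol **generic** if it has three properties.

- Alice's message is an arbitrary function of $x$, $n$, $H$ and shared randomness.
- Bob has unlimited computing power, but learns about $\mathbb M$ only by calling an exact projection.
- Bob succeeds with probability at least $1/2$ for every model with $\log|\mathbb M|\le H$, every exact projection for it, and all inputs with $x\oplus y\in\mathbb M$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds whenever $C\log^2n\le H\le n/C$. Every generic protocol that makes at most $2^{H/C}$ projection calls sends $\Omega(H\log\log(n/H))$ bits.*

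*Proof.* See Appendix C. ∎

Theorem 3.2 with $c=1$ gives a generic protocol, so the two bounds match in this range.

The proof hides one error pattern among many public decoys. To find it, Bob needs $\Omega(H)$ bits of information about its individual positions. Information about patterns of size $t$ and information about patterns of size $t/2$ are charged to different increments of one conditional entropy. There are about $\log\log(n/H)$ relevant sizes.

## 5 Conclusions

Two-block pursuit gives efficient document exchange with optimal-order communication in the partition model of Cheng and Li, and in every matroid. For arbitrary models accessed through projections, the optimal cost is $\Theta(H\log\log(n/H))$.

Three questions remain. We have not optimized the leading constant. We do not know whether the failure probability in Theorem 3.1(a) can be reduced to $2^{-\Omega(H)}$. Finally, the codes of Theorem 3.2 are randomly constructed, and Theorem 4.1 does not exclude better codes designed for a particular network or metric.

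## Appendix A: Proof of Theorem 2.3

Drop the index $j$ from $t_j$, $d_j$, $h_j$, $\mathcal F_j$ and $O_j$. Let $E=D\oplus Y$. Then $z=A_jE$, $|E|\le t$ and $|Y|\le2k$.

By Lemma A.1 below, the following three events hold together with probability at least $1-2^{-\lambda}$.

- **(G1)** $|E\setminus P|\le t/16$.
- **(G2)** Every member of $\mathcal F$ contained in $P\setminus E$ has at most $t/(16q)$ elements.
- **(G3)** $|(Y\cap P)\setminus E|\le t/16$.

Assume that they hold. The new residual is $E\oplus(\Gamma\cup\Gamma')$. We count its two parts.

*Correct positions that are flipped.* Let $T_1,\dots,T_q$ be the outputs in Line 6. They are disjoint, and their union is $\Gamma$. Each $T_a\setminus E$ belongs to $\mathcal F$ and is contained in $P\setminus E$. By (G2) and (G3),
$$|\Gamma\setminus E|\le t/16,\qquad|\Gamma'\setminus E|\le t/16.$$

*Wrong positions that are not flipped.* Put
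$$R=\big(P\cap(D\setminus O)\big)\setminus(Y\cup\Gamma).$$
Since $R\subseteq D\setminus Y\subseteq E$, we have $|R|\le t$. The input of every call in Line 6 contains $R$, so Definition 2.2 gives $|T_a|\ge c|R|$ for each $a$. Therefore
$$5|R|\le qc|R|\le|\Gamma|\le|E|+t/16\le17t/16,$$
and $|R|\le t/4$.

Consider an element of $E$ that is not flipped. Either it lies outside $P$, or it lies in $P\setminus(Y\cup\Gamma)$. In the second case it belongs to $D$, and hence to $O\cup R$. So there are at most $t/16+t/16+t/4$ such elements.

The two parts add up to at most $t/2$. ∎

**Lemma A.1.** *Each of (G1), (G2) and (G3) fails with probability at most $2^{-\lambda-2}$.*

*Proof.* **(G1).** Reveal the $d|E|$ cells of the elements of $E$ one at a time. Call a choice a *repeat* if its cell is already occupied in that table. Given the past, each choice is a repeat with probability at most $1/512$.

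An element of $E\setminus P$ has at least $d/2$ even cells, and it shares each of them with another element of $E$. A cell containing $u\ge2$ elements accounts for $u-1\ge u/2$ repeats. So failure of (G1) requires at least $b=\lceil dt/64\rceil$ repeats. By (1), this has probability at most
$$\binom{dt}{b}512^{-b}\le(64e/512)^b\le2^{-dt/64}\le2^{-\lambda-2}.$$

For the other two events, condition on the cells of $E$. Each table has at most $t$ odd cells. The events $i\in P$, for $i\notin E$, are then independent. Each has probability at most $2^d\,512^{-d/2}\le2^{-d}$.

**(G2).** A union bound over $\mathcal F$ gives failure probability at most $2^{h-dt/(16q)}\le2^{-\lambda-2}$.

**(G3).** Put $b=\lfloor t/16\rfloor+1$. Since $k/t=2^j$ and $d\ge2(j+7)$, the failure probability is at most
$$\binom{2k}{b}2^{-db}\le\big(32e\cdot2^{j-d}\big)^b\le2^{-db/2}\le2^{-dt/32}\le2^{-\lambda-2}.\qquad∎$$

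## Appendix B: Proof of Theorem 3.1

### B.1 Grading a matroid

The function $f_a(F)=|F|-2^ar(F)$ is supermodular, so its maximizers are closed under union. Thus $F_a$ is well defined. Bob can compute it in polynomial time by submodular minimization [18]. We have $F_0=[n]$, and $\rho_a=0$ whenever $2^a>n$. Put $B=\sum_{a\ge0}\rho_a$.

**Lemma B.1.** *For every $a\ge0$, we have $F_{a+1}\subseteq F_a$ and $n-|F_a|\le2^a\rho_0$. Moreover, $B\le2H$.*

*Proof.* Write $F=F_a$ and $F'=F_{a+1}$. By supermodularity,
$$\begin{aligned}
f_a(F\cup F')-f_a(F)&\ge f_a(F')-f_a(F\cap F')\\
&=f_{a+1}(F')-f_{a+1}(F\cap F')+2^a\big(r(F')-r(F\cap F')\big)\ \ge\ 0.
\end{aligned}$$
So $F\cup F'$ maximizes $f_a$, which gives $F'\subseteq F$. The second claim follows from $f_a([n])\le f_a(F_a)$.

For the third claim we count bases. Fix a basis of $F_{a+1}$, and extend it to a basis of $F_a$ one element at a time. This takes $\delta=\rho_a-\rho_{a+1}$ steps.

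Suppose $b$ steps remain, and let $G$ be the span of the current set within $F_a$. Then $r(G)=\rho_a-b$, and $f_a(G)\le f_a(F_a)$ gives $|F_a\setminus G|\ge2^ab$. So there are at least $2^{a\delta}\delta!$ ordered extensions, and at least $2^{a\delta}$ unordered ones.

The added elements lie outside $F_{a+1}$. Hence different choices along the chain give different bases, and
$$H\ge\sum_{a\ge0}a(\rho_a-\rho_{a+1})=\sum_{a\ge1}\rho_a.$$
Since also $H\ge\rho_0$, we get $B\le2H$. ∎

Let $k\in[\rho_0,2\rho_0)$ be a power of two, and put
$$J=\min\{1+\log k,\lceil\log\log n\rceil\}.$$
Then $\tau\le k/\log n$. We take $A_J$ from Fact 2.1(a), at a cost of $O(k)$ bits.

For $j<J$, let $a_j$ be the least $a$ with $\rho_a\le t_j/16$, and put $U_j=[n]\setminus F_{a_j}$. The numbers $k$, $J$ and $a_j$ depend only on the profile, and $a_j=O(\log n)$.

**Lemma B.2.** *The sets $U_j$ increase with $j$. For every $D\in\mathbb M$,*
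$$|D\setminus U_j|\le t_j/16,\qquad|U_j|\le2^{a_j+j}t_j,\qquad\sum_{j<J}t_j(a_j+j+2)=O(B).$$

*Proof.* The $a_j$ are nondecreasing, so the $U_j$ increase. The set $D\setminus U_j$ is an independent subset of $F_{a_j}$, which gives the first bound. The second follows from Lemma B.1 and $\rho_0\le k=2^jt_j$.

Finally, $a_j$ is the number of $a\ge0$ with $16\rho_a>t_j$. Since the $t_j$ decrease geometrically,
$$\sum_jt_ja_j=\sum_{a\ge0}\ \sum_{j:\ t_j<16\rho_a}t_j\le32B.$$
The remaining terms sum to $O(k)$, and $k\le2B$. ∎

### B.2 One message with shared randomness

Let $\mathrm{Head}_j(P)$ consist of the first $\min\{t_j,|P\cap U_j|\}$ elements of $P\cap U_j$. Let $\mathcal F_j$ be the family of subsets of $U_j$ with at most $t_j$ elements. By Lemma B.2,
$$|\mathcal F_j|\le(e\,2^{a_j+j})^{t_j}.$$
So Definition 2.2 holds with $c=1$, $O_j=D\setminus U_j$ and $h_j=t_j(a_j+j+2)$.

Take $\lambda=B/J+\log(4J)$. Alice can compute all the parameters from the profile. Since $J\le1+\log k$, we have $J\lambda=O(B)$. By Theorem 2.4 and Lemmas B.1 and B.2, the message has $O(B)=O(H)$ bits. The failure probability is at most $\frac14\,2^{-B/J}$.

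The counting bound of Section 2.1, together with $B\ge1$, now shows that $B=\Omega(H)$. This gives the stated failure probability.

For $j<J$ we have $t_j\ge k/\log n$. Also $B=O(k\log n)$, so $d_j=O(\log^2n)$. In the partition model, the sets $U_j$ and the projections are computed in time $\tilde O(n)$. This proves (a).

### B.3 Two deterministic messages, and private randomness

We now use one large table in each iteration and compress it with a Hamming sketch. Put
$$w_j=\log t_j+2a_j+3j+10,\qquad w=\max\{\lceil\log n\rceil,\ \max_jw_j\}=O(\log n).$$
Identify the positions with distinct elements of $\mathbb F_{2^w}$. A *seed* is a pair $(\alpha,\beta)$ of field elements. In iteration $j$, the cell of position $i$ is given by the first $w_j$ bits of $\alpha i+\beta$.

Call $i\in U_j$ *crowded* if it shares its cell with another element of $U_j$. Call the seed *good* if, for every $j$, at most $t_j/4$ elements of $U_j$ are crowded.

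For a uniform seed, the cells are pairwise independent. The expected number of crowded elements is therefore at most
$$|U_j|^2\,2^{-w_j}\le t_j\,2^{-j-10}.$$
By Markov's inequality, the seed is bad with probability at most $\sum_j2^{-j-8}\le1/128$.

Fix a good seed. For each $j$, Alice forms the table of cell parities of $x$. She sends its sketch from Fact 2.1(b) for $t_j$ errors, and she also sends $A_Jx$. Each table has $2^{w_j}=\mathrm{poly}(n)$ cells. By Lemma B.2, her total length is
$$O\Big(k+\sum_jt_j(a_j+j+2)\Big)=O(H).$$

Bob starts from $Y=\emptyset$. At the start of iteration $j$ he maintains
$$Y\subseteq U_j,\qquad|D\oplus Y|\le t_j.$$
The parity table of $D\oplus Y$ has weight at most $t_j$, so he recovers it exactly by linearity. He lets $P$ be the set of positions in odd cells, and replaces $Y$ by $Y\oplus(P\cap U_j)$.

Outside $U_j$, the residual is $O_j=D\setminus U_j$, both before and after this update. An element of $U_j$ is correct after the update unless it is crowded or shares its cell with an element of $O_j$. Each element of $O_j$ shares a cell with at most one uncrowded element of $U_j$. The new residual therefore has size at most
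$$t_j/4+2|O_j|\le3t_j/8.$$
The invariant is preserved, and Line 9 of Algorithm 1 finishes the recovery. Thus a good seed works for every $D\in\mathbb M$.

For (b), Bob tests all $2^{2w}=\mathrm{poly}(n)$ seeds. He sends a good one, together with $k$ and $a_0,\dots,a_{J-1}$. This takes $O(\log n+(\log\log n)^2)=O(\log n)$ bits.

For (c), Alice draws a uniform seed and includes it in her message. ∎

## Appendix C: Proof of Theorem 4.1

Let $h=H/2$, and let $k$ be the largest power of two that is at most $h/16$. Put $N=\lfloor n/k\rfloor$, so that $N\ge n/H$. Fix disjoint sets $V_1,\dots,V_k\subseteq[n]$ of size $N$.

For $S\subseteq[k]$, let $\mathcal T_S=\prod_{i\in S}V_i$ with the uniform measure. We view its members as subsets of $[n]$. A *halfspace* is a set $\{f\in\mathcal T_S:w(f)>\theta\}$, where $w\in\mathbb R^n$ and $w(f)=\sum_{v\in f}w_v$. A halfspace is *small* if its measure is at most $2^{-h}$.

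Consider a generic protocol with messages of at most $R$ bits and at most $Q\le2^{H/C}$ calls. Let $\omega$ denote all of its randomness.

### C.1 The hard models

Halfspaces have VC dimension at most $n+1$. A family of VC dimension $d$ has an $\varepsilon$-net of size $O((d/\varepsilon)\log(d/\varepsilon))$ [12]. So for each $S$ there is a set $\mathcal N_S\subseteq\mathcal T_S$ of size at most $2^hn^{O(1)}$ that meets every halfspace that is not small.

Let $\mathbb M_0$ consist of all subsets of members of $\bigcup_S\mathcal N_S$. Fix an exact projection $\Pi_0$ for it. For $D\in\mathcal T_S$, let $\mathbb M_D$ consist of $\mathbb M_0$ and all subsets of $D$. For large $C$,
$$|\mathbb M_D|\le2^{2k+h}n^{O(1)}\le2^H.$$

Define $\Pi_D(w)=D$ if $w(D)>w(\Pi_0(w))$, and $\Pi_D(w)=\Pi_0(w)$ otherwise. Since queried weights are nonnegative, $\Pi_D$ is an exact projection for $\mathbb M_D$.

### C.2 An entropy identity

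Choose $x\in\{0,1\}^n$ and $v_i\in V_i$, for $i\in[k]$, uniformly and independently. Write $v_S=\{v_i:i\in S\}$ and $y_S=x\oplus v_S$. Let $\sigma$ be Alice's message, which is a function of $(x,\omega)$. Writing $\mathrm{Ent}$ for Shannon entropy, put
$$\varphi(S)=\mathrm{Ent}(\sigma\mid y_S,\omega)\in[0,R+1].$$

Let $W_S=(y_S,\sigma,\omega)$ be Bob's view. For $T\subseteq S$,
$$I(v_T;W_S)=I(v_T;\sigma\mid y_S,\omega)=\varphi(S)-\varphi(S\setminus T). \tag{3}$$
The first equality holds because $(y_S,\omega)$ is independent of the $v_i$. For the second, note that $(y_S,v_T)$ and $(y_{S\setminus T},v_T)$ determine each other, and that $v_T$ is independent of $(\sigma,y_{S\setminus T},\omega)$.

We will telescope (3), in the manner of the area theorems of coding theory [1].

### C.3 Small halfspaces reveal individual positions

**Lemma C.1.** *Let $|S|=t$ with $1\le t\le k$. Let $\mu$ be a distribution supported on a small halfspace $K\subseteq\mathcal T_S$, with marginals $\mu_i$. Then*
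$$\kappa:=\sum_{i\in S}\mathrm{KL}\big(\mu_i\,\|\,\mathrm{Unif}(V_i)\big)\ge h/4.$$

*Proof.* Write $K=\{f:w(f)>\theta\}$, and let $\nu$ be the product of the $\mu_i$. We first show that $\nu(K)\ge1/t$.

Index $S$ by $\mathbb Z_t$, and draw independent samples $f^0,\dots,f^{t-1}$ from $\mu$. Let $g^a$ take its $i$-th coordinate from $f^{i+a}$. Each $g^a$ has law $\nu$, and
$$\sum_aw(g^a)=\sum_aw(f^a)>t\theta.$$
So some $g^a$ always lies in $K$, which gives $\nu(K)\ge1/t$.

Now let $f\sim\nu$. Put $L_i=\max\{0,\log(N\mu_i(f_i))\}$ and $L=\sum_iL_i$. The $L_i$ are independent and lie in $[0,\log N]$. Since $u\log(1/u)\le1$ on $[0,1]$, discarding the negative part raises each expectation by at most 1. Hence $\mathbb EL\le\kappa+t$.

Using $2^u\le1+u$ on $[0,1]$, we get
$$\mathbb E\,2^{L/\log N}\le\prod_i\Big(1+\frac{\mathbb EL_i}{\log N}\Big)\le2^{2(\kappa+t)/\log N}.$$
By Markov's inequality, with probability at least $1-1/(2t)$,
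$$L\le L_0:=2(\kappa+t)+\log N\cdot\log(2t).$$

The part of $K$ on which $L\le L_0$ thus has $\nu$-measure at least $1/(2t)$. On this part, $\nu(f)\le2^{L_0}N^{-t}$. So $K$ has uniform measure at least $2^{-L_0}/(2t)$. Since $K$ is small,
$$2\kappa\ge h-2t-(\log N+1)\log(2t)\ge h/2.$$
The last step uses $t\le h/16$ and $H\ge C\log^2n$. ∎

### C.4 Summing over the sizes

Let $t$ be a power of two with $h/\log N\le t\le k$. Then $t\ge2$. Fix $S$ of size $t$, and run the protocol on $(x,y_S)$ with model $\mathbb M_{v_S}$ and projection $\Pi_{v_S}$.

Compare this run with a simulation of Bob that uses $\Pi_0$ and allows at most $Q$ calls. The simulated queries $w_1,\dots,w_Q$ and output $\hat x$ depend only on $W_S$. Define
$$K_a=\{f\in\mathcal T_S:w_a(f)>w_a(\Pi_0(w_a))\}\quad(a\le Q),\qquad K_{Q+1}=\mathcal T_S\cap\{\hat x\oplus y_S\}.$$
If a query or the output is absent, the corresponding set is empty.

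For $a\le Q$, the halfspace $K_a$ misses $\mathcal N_S$, so it is small. The set $K_{Q+1}$ is empty or a single point. It is therefore a halfspace of measure at most $N^{-t}\le2^{-h}$.

If $v_S$ lies in none of $K_1,\dots,K_Q$, the real and simulated runs coincide. If the real run also succeeds, then $v_S\in K_{Q+1}$. Let $Z$ be the least $a$ with $v_S\in K_a$, and let $Z=0$ if there is none. We have shown that $\Pr[Z\ne0]\ge1/2$.

Given $(W_S,Z)$ with $Z\ne0$, the law of $v_S$ is supported on a small halfspace. Each $v_i$ is uniform on $V_i$, so Lemma C.1 gives
$$\sum_{i\in S}I(v_i;W_S,Z)\ge h/8. \tag{4}$$

For $T\subseteq S$, the independence of the $v_i$ and identity (3) give
$$\sum_{i\in T}I(v_i;W_S,Z)\le I(v_T;W_S,Z)\le\varphi(S)-\varphi(S\setminus T)+\log(Q+2). \tag{5}$$

Let $\Phi(t)$ be the average of $\varphi$ over sets of size $t$. Average (5) over all $S$ of size $t$ and all $T\subseteq S$ of size $t/2$. By (4), for large $C$,
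$$\Phi(t)-\Phi(t/2)\ge h/16-\log(Q+2)\ge h/32.$$

Since $k>h/32$, there are at least $\log\log N-5$ admissible powers of two. The differences telescope, so
$$R+1\ge\frac H{64}\,(\log\log N-5).$$
Since $N\ge n/H\ge C$, this gives $R=\Omega(H\log\log(n/H))$. ∎
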